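# A Nearly Optimal Approximation Algorithm for Weighted Linear Orthogonal Distance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal distance regression (ODR) fits a model to data in which all variables are measured with error. When the weights vary from one measurement to the next, the problem is nonconvex even for a linear model, and the standard methods guarantee only a stationary point. We determine how closely the global minimum can be approximated for a linear model with $p$ parameters, a design of full rank and arbitrary positive diagonal weights. We give a deterministic polynomial time algorithm whose sum of squares is within a factor $O(p\log p)$ of the infimum. The factor is independent of the data, the weights and the number of observations. No polynomial time algorithm achieves the factor $p^{1-\varepsilon}$ unless P = NP, and none achieves $o(p/\log^2p)$ under the exponential time hypothesis. The main tool is a plank inequality with matrix weights. For polynomial models that are linear in their parameters, we obtain a weaker guarantee under a small residual condition.

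## 1. Introduction

When the independent variables in a fitting problem are inexact, it is natural to minimize the weighted distances from the data to the graph of the model. Given points $(x_i,y_i)\in R^m\times R$, weights $w_i>0$ and matrices $D_i=\mathrm{diag}\{d_{ij}>0\}$, one minimizes

$$
S(\beta)=\sum_{i=1}^n\ \min_{\delta_i}\ w_i^2\Big[(f(x_i+\delta_i,\beta)-y_i)^2+\delta_i^TD_i^2\delta_i\Big] \tag{1.1}
$$

over $\beta\in R^p$. Boggs, Byrd and Schnabel [BogBS85] showed that a trust region step for this problem costs about as much as one for ordinary least squares (OLS). Their convergence theory concerns stationary points, and their tests found multiple solutions. They also noted that ODR remains nonlinear when the model is linear.

For a linear model, one matrix factorization solves OLS globally. We ask what can be guaranteed globally for ODR at a comparable cost. If $f(x,\beta)=\beta^Tx$, elimination of the $\delta_i$ gives

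$$
S(\beta)=\sum_{i=1}^n\frac{w_i^2(\beta^Tx_i-y_i)^2}{1+\sum_{j=1}^p\beta_j^2/d_{ij}^2}. \tag{1.2}
$$

This is also called element-wise weighted total least squares. Let $\kappa$ be the largest ratio between two of the numbers $1,d_{i1}^2,\dots,d_{ip}^2$ belonging to the same $i$. All logarithms below are to base 2.

Our main result, Theorem 3.5, assumes only that the $x_i$ span $R^p$. It provides a vector $\hat\beta$ and a number $c$ such that

$$
\frac c{16}\ \le\ \inf_\beta S(\beta)\ \le\ S(\hat\beta)\ \le\ C_0\,(p+1)\log(2p+2)\;c, \tag{1.3}
$$

where $C_0$ is an absolute constant. The algorithm uses $O(\log 2p\kappa)$ weighted OLS factorizations, followed by a coordinate search whose operation count does not depend on $n$.

Theorem 4.1 shows that the exponent of $p$ in (1.3) cannot be lowered unless P = NP. This holds even if all $w_i=1$ and each $D_i$ differs from the identity in at most one entry. Corollary 3.6 treats polynomial models with small residuals, with a factor $O(nm\log nm)$ and a term accounting for curvature.

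The proof of (1.3) rests on the following inequality. If $b_1,\dots,b_q$ are real unit vectors and $M_1,\dots,M_q$ are positive semidefinite matrices with sum $I$, then some real $z$ satisfies

$$
\sum_{j=1}^q\frac{z^TM_jz}{(b_j^Tz)^2}\le C_0\,q\log 2q. \tag{1.4}
$$

A random $z$ will not do: for Gaussian $z$ the left side can typically be of order $q^2$.

Earlier work on (1.2) is of several kinds. If all the $D_i$ are equal, the singular value decomposition solves the problem [GolV80]. For general weights there are locally convergent iterations [BogBS85, MarRPKV06], a semidefinite relaxation that is exact at low noise under regularity conditions [Cif21], and convergent hierarchies for sums of rational functions [BugHL11]. The general approximation schemes of [Vig14] and [RazSW16] take time exponential in the dimension or in the rank, which here is $p$. Gillis and Glineur [GilG11] proved NP-hardness for the related problem of weighted rank one approximation.

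The closest worst case bounds are those of Rump [Rum99] and of Luo, Sidiropoulos, Tseng and Zhang [LuoSTZ07]. Rump estimates the componentwise distance from a square matrix to singularity, in the maximum norm, within a factor proportional to its order. Luo et al. analyze Gaussian rounding for $n$ real homogeneous quadratic constraints, with a loss of order $n^2$. We know of no earlier polynomial time guarantee for (1.2) that depends on $p$ alone.

Inequality (1.4) belongs with the plank theorems of Bang [Ban51] and Ball [Bal91]. From Bang we take the idea that a local optimum must keep its distance from a kink in the objective. The case $M_j=I/q$, with right side $q$, is the strong polarization conjecture of Ball and Frenkel (see [Amb09]). We understand that Martínez and Ortega-Moreno have announced a proof of that case, which is not used here. The additional requirements in our setting are that each numerator may depend on $z$ in its own way and that $z$ be found efficiently.

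Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 proves the lower bounds.

## 2. The Algorithm

We work with the homogeneous function

$$
F(z)=\sum_{i=1}^n\frac{(a_i^Tz)^2}{\sum_{j=1}^q s_{ij}(b_j^Tz)^2},\qquad z\in R^{p+1}, \tag{2.1}
$$

defined where all its denominators are positive. We assume that the $a_i$ span $R^{p+1}$, that the $b_j$ are nonzero, and that $(s_{ij})$ is a nonnegative matrix with no zero row.

To obtain (1.2), take $z=(\beta,-1)$, $a_i=(x_i,y_i)$ and $q=p+1$. Let the $b_j$ be the coordinate vectors, and put $s_{ij}=(w_id_{ij})^{-2}$ for $j\le p$ and $s_{i,p+1}=w_i^{-2}$. A column that is known exactly, such as that of an intercept, is handled by omitting its $b_j$.

The algorithm has two stages. The first chooses numbers $t_j$ that stand in for $(b_j^Tz)^2$, and the second constructs $z$. For $t\ge0$ with all $v_i(t)>0$, define

$$
v_i(t)=\sum_js_{ij}t_j,\qquad W(t)=\sum_i\frac{a_ia_i^T}{v_i(t)},\qquad T(t)_j=b_j^TW(t)^{-1}b_j .
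$$

Inequalities between vectors are componentwise. The vector $T(t)$ is positive and depends on $t$ only through $v(t)$. It is nondecreasing and homogeneous of degree one in $v$, and therefore also in $t$. Iterating $T$ resembles Tyler's method for scatter matrices [Tyl87]. The maximum in (2.2) below is a standard device of nonlinear Perron–Frobenius theory [GauG04].

**Stage 1.** Given an integer $N\ge1$, set $t^0=(1,\dots,1)$. For $k=0,\dots,N$, obtain $t^{k+1}$ by rounding each component of $T(t^k)$ down to an integer power of two. Let $c$ be the least integer power of two with $t^1\le c^Nt^{N+1}$, and take the componentwise maximum

$$
t=\max_{1\le k\le N}c^kt^k. \tag{2.2}
$$

**Proposition 2.1.** *The vector (2.2) satisfies $t\le cT(t)$.*

**Proof.** For $1\le k\le N$ we have $cT(t)\ge c^{k+1}T(t^k)\ge c^{k+1}t^{k+1}$. This bounds every vector in (2.2) except $ct^1$, and $ct^1\le c^{N+1}t^{N+1}$ by the choice of $c$. ∎

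Write $v_i$, $W$ and $T_j$ for the values at this $t$. Choose powers of two $\tau_j$ with $T_j\le\tau_j^2<4T_j$, and let $U$ be the matrix with columns $W^{-1}b_j/\tau_j$. Set

$$
M_j=\sum_i\frac{s_{ij}t_j}{v_i^2}\,a_ia_i^T,\qquad Q_j=U^TM_jU,\qquad G=\sum_jQ_j .
$$

**Proposition 2.2.** *The diagonal entries of $G$ lie in $[1/4,1]$. If $u\in R^q$ and no component of $Gu$ vanishes, then $z=Uu$ has all $b_j^Tz\ne0$, and*

$$
F(z)\le c\sum_j\frac{u^TQ_ju}{(Gu)_j^2}. \tag{2.3}
$$

**Proof.** Since $\sum_jM_j=W$, we have $G_{jk}=b_j^TW^{-1}b_k/(\tau_j\tau_k)$. Thus $G_{jj}=T_j/\tau_j^2$ and $b_j^Tz=\tau_j(Gu)_j$. By the Cauchy–Schwarz inequality,

$$
v_i^2\le\Big(\sum_js_{ij}(b_j^Tz)^2\Big)\Big(\sum_j\frac{s_{ij}t_j^2}{(b_j^Tz)^2}\Big).
$$

It follows that $F(z)\le\sum_jt_j\,z^TM_jz/(b_j^Tz)^2$. Finally, $t_j\le cT_j\le c\tau_j^2$ by Proposition 2.1. ∎

The second stage makes the sum in (2.3) small. It uses only that the $Q_j$ are positive semidefinite and that their sum $G$ has its diagonal in $[1/4,1]$. In particular $|G_{jk}|\le1$.

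Divide row $j$ of $G$ by the power of two $\sigma_j$ that brings its Euclidean norm into $(1/2,1]$. Put

$$
g_{jk}=G_{jk}/\sigma_j,\qquad \gamma_j=g_{jj},\qquad \ell_j(u)=\sum_kg_{jk}u_k .
$$

Since $\sigma_j<2\sqrt q$, we have

$$
\frac14<\sum_kg_{jk}^2\le1,\qquad \frac1{8\sqrt q}\le\gamma_j\le1,\qquad |g_{jk}|\le\frac1{\sigma_j}\le4\gamma_j. \tag{2.4}
$$

Define weights $\omega_k(u)$ by the linear system

$$
\omega_k(u)=1+u^TQ_ku+\frac12\sum_jg_{jk}^2\,\omega_j(u),\qquad k=1,\dots,q. \tag{2.5}
$$

The weight $\omega_k$ dominates the $k$th numerator. Through the last term, it also accounts for the disturbance that a change in $u_k$ causes in all the denominators.

**Proposition 2.3.** *System (2.5) has a unique solution. It has the form $\omega_k(u)=\omega_k(0)+u^TR_ku$, where $R_k$ is positive semidefinite, and*

$$
\omega_k(u)\ge1+u^TQ_ku,\qquad \sum_k\omega_k(0)\le2q,\qquad \sum_j(R_j)_{kk}\le2 .
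$$

**Proof.** The nonnegative matrix $P=(g_{jk}^2)$ has row sums at most 1. Hence $E=(I-P/2)^{-1}=\sum_{r\ge0}(P/2)^r$ is nonnegative, has diagonal entries at least 1, and has row sums at most 2. The solution is $\omega_k=\sum_jE_{jk}(1+u^TQ_ju)$. Thus $R_k=\sum_jE_{jk}Q_j$ and $\sum_kR_k\preceq2G$. ∎

In place of the singular sum in (2.3), we minimize the merit function

$$
\Psi(u)=\sum_j\omega_j(u)\,\chi(\ell_j(u)),\qquad \chi(\ell)=1+\big((1-|\ell|)_+\big)^2,
$$

where $a_+=\max(a,0)$. The function $\chi$ takes values in $[1,2]$ and has a concave kink at zero. Let $H$ be the set of integer powers of two in $[1/(480\sqrt q),\,9\sqrt q]$. Then $|H|\le14\log2q$.

**Stage 2.** Start at $u=0$. While there are a coordinate vector $e_k$, a length $h\in H$ and a sign for which

$$
\Psi(u\pm he_k)\le\Psi(u)-2h^2,
$$

take such a step. When there is none, return $\hat z=Uu$.

**Proposition 2.4.** *Stage 2 stops after $O(q^2)$ steps. For rational data, the whole algorithm runs in time polynomial in $N$ and the input length. For problem (1.2) it uses $O(np^2(p+N)+p^4\log2p)$ arithmetic operations, counting a rounding to a power of two as one operation.*

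**Proof.** We have $0\le\Psi\le\Psi(0)\le4q$ throughout, and each step lowers $\Psi$ by at least $2/(480^2q)$. This bounds the number of steps.

If the $\ell_j$, the $\omega_j$ and the vectors $R_ju$ are stored, a trial step costs $O(q)$ and an update costs $O(q^2)$. The search therefore costs $O(q^4\log2q)$. For (1.2), each of the $N+2$ evaluations of $T$ costs $O(np^2)$. Forming the $Q_j$ costs $O(np^3)$, and forming the $R_j$ costs $O(p^4)$.

For positive $t$, the vector $T(t)$ lies between $(\min_jt_j)T(t^0)$ and $(\max_jt_j)T(t^0)$. The binary exponents in $t^k$ thus grow at most linearly in $k$. The vector $u$ is a sum of $O(q^2)$ steps of $O(\log 2q)$ bits each. All other quantities come from these and the data by rational matrix operations of polynomial cost. ∎

## 3. Global Analysis

Lemma 3.1 shows that Stage 1 gives a lower bound for $F$. Lemmas 3.2 and 3.3 describe the point at which Stage 2 stops and lead to the plank inequality, Theorem 3.4. The results for ODR then follow.

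For $z$ in the domain of $F$, define

$$
\kappa(z)=\max_j(b_j^Tz)^2\cdot\max_i\frac{\sum_js_{ij}}{\sum_js_{ij}(b_j^Tz)^2}.
$$

**Lemma 3.1.** *If $\kappa(z)\le2^N$, then $c\le16F(z)$.*

**Proof.** Put $t^*_j=(b_j^Tz)^2$, and scale $z$ so that $\max_jt_j^*=1$. Write $F=F(z)$, which is positive because the $a_i$ span. Since $z^TW(t^*)z=F$, the Cauchy–Schwarz inequality gives

$$
t^*\le F\,T(t^*).
$$

Now $t^0\ge t^*$ and $t^{k+1}\ge T(t^k)/2$, so induction yields $t^k\ge(2F)^{-k}t^*$.

The hypothesis says that $v(t^*)\ge2^{-N}v(t^0)$. Hence $T(t^*)\ge2^{-N}T(t^0)\ge2^{-N}t^1$, and

$$
t^{N+1}\ge\tfrac12(2F)^{-N}T(t^*)\ge2^{-N-1}(2F)^{-N}t^1\ge(8F)^{-N}t^1 .
$$

The definition of $c$ gives $c\le16F$. ∎

In the next two lemmas, $\omega_j$ and $\ell_j$ denote the values at the final $u$ of Stage 2.

**Lemma 3.2.** *For every $k$ and every $h\in H$,*

$$
\sum_j\omega_j\big(h|g_{jk}|-|\ell_j|\big)_+\le5h^2\omega_k. \tag{3.1}
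$$

**Proof.** The function $\chi(\ell)+2|\ell|$ equals $2+\ell^2$ on $[-1,1]$ and $1+2|\ell|$ elsewhere, so its derivative is Lipschitz with constant 2. Also, the mean of $|\ell+\Delta|$ and $|\ell-\Delta|$ is $\max(|\ell|,|\Delta|)$. Therefore

$$
\tfrac12\big[\chi(\ell+\Delta)+\chi(\ell-\Delta)\big]\le\chi(\ell)+\Delta^2-2(|\Delta|-|\ell|)_+ . \tag{3.2}
$$

Fix $j$. Write $\Delta=hg_{jk}$, $\chi^\pm=\chi(\ell_j\pm\Delta)$, $r=(R_j)_{kk}$ and $\mu=(R_ju)_k$. Then $\omega_j(u\pm he_k)=\omega_j+h^2r\pm2h\mu$. The mean of the $j$th term of $\Psi$ over the two trial points is

$$
(\omega_j+h^2r)\,\frac{\chi^++\chi^-}2+h\mu(\chi^+-\chi^-).
$$

Since $R_j$ is positive semidefinite, $\mu^2\le r\omega_j$. Since $\chi$ is Lipschitz with constant 2, the last term is at most

$$
4h|\Delta|\sqrt{r\omega_j}\le2h^2r+2\omega_j\Delta^2 .
$$

Using (3.2) and $\chi\le2$, we find that the mean increase of the $j$th term is at most

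$$
3h^2\omega_jg_{jk}^2+4h^2(R_j)_{kk}-2\omega_j\big(h|g_{jk}|-|\ell_j|\big)_+ .
$$

Now sum over $j$. By (2.5), $\sum_j\omega_jg_{jk}^2\le2\omega_k-2$. With Proposition 2.3, the first two terms contribute at most $h^2(6\omega_k+2)\le8h^2\omega_k$. Both trial steps were rejected, so the total mean increase exceeds $-2h^2\ge-2h^2\omega_k$. This proves (3.1). ∎

Inequality (3.1) has two consequences. Its diagonal term keeps each $\ell_j$ away from zero. The full sum shows that the small $\ell_j$ carry little weight.

**Lemma 3.3.** *For every $j$ we have $|\ell_j|\ge2\gamma_j^2/45$. Moreover,*

$$
\sum_{j:\,|\ell_j|\le1}\frac{\omega_j}{|\ell_j|}\le180\,|H|\sum_k\omega_k. \tag{3.3}
$$

**Proof.** Keeping only the term $j=k$ in (3.1) gives $|\ell_k|\ge h\gamma_k-5h^2$. By (2.4), $H$ contains a number in $[\gamma_k/15,\,2\gamma_k/15]$. On this interval $h\gamma_k-5h^2\ge2\gamma_k^2/45$. This proves the first assertion.

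Next let $|\ell_j|\le1$, and consider an index $k$ with $g_{jk}^2\ge1/(8q)$. Choose a power of two $h$ such that $\theta=h|g_{jk}|/|\ell_j|$ lies in $[3/2,3]$. By the first assertion and (2.4),

$$
\frac1{480\sqrt q}\le\frac{\gamma_j}{60}\le h\le3\sqrt{8q},
$$

so $h\in H$. For this $h$,

$$
\frac{(h|g_{jk}|-|\ell_j|)_+}{h^2}=\frac{\theta-1}{\theta^2}\cdot\frac{g_{jk}^2}{|\ell_j|}\ge\frac29\cdot\frac{g_{jk}^2}{|\ell_j|}.
$$

The sum of $g_{jk}^2$ over these indices $k$ is at least $1/4-1/8=1/8$. Consequently

$$
\sum_k\sum_{h\in H}\frac{(h|g_{jk}|-|\ell_j|)_+}{h^2}\ge\frac1{36|\ell_j|}.
$$

Dividing (3.1) by $h^2$ and summing over all $k$ and $h\in H$ now gives (3.3). ∎

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $Q_1,\dots,Q_q$ be positive semidefinite $q\times q$ matrices whose sum $G$ has its diagonal in $[1/4,1]$. Then Stage 2 finds a vector $u$ such that no component of $Gu$ vanishes and*

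$$
\sum_j\frac{u^TQ_ju}{(Gu)_j^2}\le C_0\,q\log2q .
$$

**Proof.** By Lemma 3.3, $(Gu)_j=\sigma_j\ell_j\neq0$. By (2.4) and Proposition 2.3, the $j$th term is at most $16\omega_j\gamma_j^2/\ell_j^2$.

If $|\ell_j|>1$, then $\gamma_j^2/\ell_j^2\le1$. Otherwise Lemma 3.3 gives $\gamma_j^2/\ell_j^2\le45/(2|\ell_j|)$. By (3.3), the sum is therefore at most

$$
16\,(1+4050|H|)\sum_k\omega_k .
$$

Finally, $\sum_k\omega_k\le\Psi(u)\le\Psi(0)\le4q$ and $|H|\le14\log2q$. One may take $C_0=4\cdot10^6$. ∎

Inequality (1.4) follows on taking $B=[b_1,\dots,b_q]$, $Q_j=B^TM_jB$ and $z=Bu$. Combining Theorem 3.4 with Proposition 2.2 and Lemma 3.1, we also obtain

$$
F(\hat z)\le C_0\,q\log(2q)\,c\le A\,F(z)\quad\text{whenever }\kappa(z)\le2^N,\qquad A=16C_0\,q\log2q. \tag{3.4}
$$

**Theorem 3.5.** *Let $S$ be given by (1.2) with arbitrary positive weights, and suppose that the $x_i$ span $R^p$. A deterministic algorithm computes $\hat\beta$ and $c$ satisfying (1.3) in*

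$$
O\big(np^2(p+\log\kappa)+p^4\log2p\big)
$$

*arithmetic operations. For rational data it runs in polynomial time.*

**Proof.** If the $a_i=(x_i,y_i)$ do not span $R^{p+1}$, then OLS gives an exact fit, and we return it with $c=0$.

Otherwise (2.1) applies with $q=p+1$. For every $z\ne0$,

$$
\sum_js_{ij}z_j^2\ge\min_js_{ij}\cdot\max_jz_j^2,
$$

so $\kappa(z)\le q\kappa$. With $N=\lceil\log q\kappa\rceil$, Lemma 3.1 therefore holds for all $z\neq 0$. This is the first inequality of (1.3).

By Proposition 2.2 the last component of $\hat z$ is nonzero, so we may scale $\hat z$ to $(\hat\beta,-1)$. The last inequality of (1.3) is then the first inequality of (3.4). Proposition 2.4 gives the cost. ∎

Any descent method, including that of [BogBS85], can be started at $\hat\beta$ with the minimizing $\delta_i$, and it retains the guarantee. The number $c/16$ certifies how far its final value can be from the global infimum.

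We turn to models $f(x,\beta)=\sum_k\beta_k\phi_k(x)$, where the $\phi_k$ are polynomials on $R^m$. Expand the scaled residual about each data point:

$$
\psi_i(\xi)=w_i\big[f(x_i+w_i^{-1}D_i^{-1}\xi,\beta)-y_i\big]=\sum_\alpha\psi_{i\alpha}\,\xi^\alpha .
$$

The $i$th term of (1.1) is $r_i^2$, where $r_i$ is the distance from the origin to the graph of $\psi_i$. Given a length $\rho>0$, define nonnegative numbers by

$$
\Gamma_i^2=1+\|\nabla\psi_i(0)\|^2,\qquad \bar r_i=\frac{|\psi_i(0)|}{\Gamma_i},\qquad k_i^2=\frac1{\Gamma_i^2}\sum_{|\alpha|\ge2}\rho^{2|\alpha|}\psi_{i\alpha}^2 .
$$

Here $\bar r_i$ is the first order distance of Sampson [Sam82]. The sum $K_\rho(\beta)=\sum_ik_i^2$ measures curvature at scale $\rho$.

Every $\psi_{i\alpha}$ is a linear form in $z=(\beta,-1)$. Writing the 1 in $\Gamma_i^2$ as $z_{p+1}^2$, we see that $F=\sum_i(\bar r_i^2+k_i^2)$ has the form (2.1), with several terms for each data point and with $q\le nm+1$.

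**Corollary 3.6.** *Suppose that the matrix $(\phi_k(x_i))$ has rank $p$. Let $\hat\beta$ be an exact fit if one exists, and otherwise the output of the algorithm for this $F$. Let $A=O(nm\log 2nm)$ be as in (3.4). Then*

$$
S(\hat\beta)\le8A\,\big(S(\beta)+K_\rho(\beta)\big)
$$

*for every $\beta$ such that $(m+1)\max_i\Gamma_i^2\le2^N$ and $S(\beta)+K_\rho(\beta)\le\rho^2/(32A)$.*

**Proof.** We may assume there is no exact fit, so the vectors $a_i$ of $F$ span. For $\|\xi\|\le\rho/2$, the Cauchy–Schwarz inequality gives

$$
\Big|\sum_{|\alpha|\ge2}\psi_{i\alpha}\xi^\alpha\Big|\le\Gamma_ik_i\Big(\sum_{l\ge2}(\|\xi\|/\rho)^{2l}\Big)^{1/2}\le\Gamma_ik_i\,\frac{\|\xi\|}\rho. \tag{3.5}
$$

At $\beta$ we have $r_i\le\rho/2$. Applying (3.5) at the nearest point of the graph gives $\bar r_i\le r_i+k_i/2$. Hence $F(z)\le2(S(\beta)+K_\rho(\beta))$. Also $\kappa(z)\le(m+1)\max_i\Gamma_i^2$, so (3.4) yields

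$$
F(\hat z)\le2A\,\big(S(\beta)+K_\rho(\beta)\big)\le\rho^2/16 .
$$

At $\hat\beta$ we therefore have $\bar r_i\le\rho/4$ and $k_i\le\rho/4$. Consider the function $\psi_i(\xi)-\epsilon$ of $(\xi,\epsilon)$, whose gradient at the origin has length $\Gamma_i$. A step of length $2\bar r_i$ along this gradient, in the appropriate direction, changes the affine part of the function from $\psi_i(0)$ to $-\psi_i(0)$. By (3.5), the remainder there is at most $|\psi_i(0)|/2$.

The function thus vanishes somewhere on the step, so $r_i\le2\bar r_i$. It follows that $S(\hat\beta)\le4F(\hat z)$. ∎

For fixed $\beta$, design and weights, $K_\rho(\beta)=O(\rho^4)$ as $\rho\to0$. If $\rho^2$ is taken near $64A\,S(\beta)$, the curvature term is thus of second order in $S(\beta)$.

## 4. Limits on Approximation

We first show that (1.4) is sharp apart from the logarithm. We then show that a loss of nearly $p$ is unavoidable for every efficient algorithm.

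**Example.** In the plane let $b_j=(\cos(\pi j/q),\,\sin(\pi j/q))$ and $M_j=I/q$. For a suitable angle $\theta$ determined by $z$, the left side of (1.4) is

$$
\frac1q\sum_{j=1}^q\csc^2\Big(\theta+\frac{\pi j}q\Big)=q\csc^2(q\theta)\ge q .
$$

The reduction uses a similar fan of lines, with two openings that encode a truth value. Recall that the exponential time hypothesis asserts that 3-SAT on $\nu$ variables requires time $2^{\varepsilon\nu}$ for some $\varepsilon>0$.

**Theorem 4.1.** *Consider (1.2) with rational data, a design of rank $p$, all $w_i=1$, and each $D_i$ differing from the identity in at most one entry.*

*(a) For every $\varepsilon>0$, it is NP-hard to approximate $\inf S$ within the factor $p^{1-\varepsilon}$.*

*(b) Under the exponential time hypothesis, no polynomial time algorithm approximates $\inf S$ within a factor $o(p/\log^2p)$.*

**Proof.** An instance of positive one-in-three satisfiability is a family of triples from $\{1,\dots,\nu\}$. It is solvable when there are signs $\zeta_0,\dots,\zeta_\nu\in\{\pm1\}$ with

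$$
\zeta_0+\zeta_a+\zeta_b+\zeta_{c}=0\quad\text{for every triple }\{a,b,c\}. \tag{4.1}
$$

This problem is NP-complete [Sch78, GarJ79]. The standard reduction from 3-SAT has linear size. By the sparsification lemma [ImpPZ01], the hypothesis therefore implies that this problem also requires time $2^{\varepsilon\nu}$ for some $\varepsilon>0$.

*Construction.* Let $L$ be a positive multiple of 10. The vector $z$ has components $z_0,\dots,z_\nu$. It has a further component $z_{ab\xi}$ for each ordered pair $(a,b)$ from $\{0,\dots,\nu\}$ with exactly one zero, and each multiple $\xi$ of $1/L$ in $[-0.9,\,0.9]$. Its dimension $q=p+1$ satisfies $L\le q\le4\nu L$. Put $\eta=(4qL^2)^{-2}$.

The function $F$ has terms of two kinds. Those of the first kind are $\lambda(z)^2/(\eta\|z\|^2)$, where $\lambda$ runs through the forms

$$
z_0+z_a+z_b+z_c\quad\text{for each triple},\qquad z_{ab\xi}-z_b+\xi z_a\quad\text{for each }(a,b,\xi).
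$$

Those of the second kind, one for each $(a,b,\xi)$, are

$$
\frac{z_a^2}{z_{ab\xi}^2+\eta\,(\|z\|^2-z_{ab\xi}^2)}. \tag{4.2}
$$

With $z_0$ as the response coordinate, $\eta F$ has the form (1.2) with $w_i=1$. Each $D_i$ is the identity except for at most one entry $\sqrt\eta$. The forms in the numerators span, so the design has rank $p$.

*If (4.1) is solvable, then $\inf F\le100q$.* Take $z_a=\zeta_a$ and $z_{ab\xi}=\zeta_b-\xi\zeta_a$. The terms of the first kind vanish. Each term (4.2) is at most 100, since $|z_{ab\xi}|\ge0.1$.

*If $F(z)\le L^2/4$ for some $z\ne0$, then (4.1) is solvable.* Each form satisfies $|\lambda(z)|\le\|z\|/(8qL)$. Let $\mu=\max_{0\le a\le\nu}|z_a|$. Every component of $z$ is then at most $2\mu+\|z\|/(8qL)$ in absolute value, which gives $\|z\|\le4q\mu$. Scale $z$ so that $\mu=1$. We obtain

$$
|\lambda(z)|\le\frac1{2L},\qquad \eta\|z\|^2\le L^{-4}.
$$

Suppose that one of the ordered pairs has $|z_a|\ge0.9$ and $|z_b|\le0.9|z_a|$. Choosing $\xi$ within $1/(2L)$ of $z_b/z_a$ gives $|z_{ab\xi}|\le1/L$. The term (4.2) is then at least $0.81/(L^{-2}+L^{-4})>L^2/4$, a contradiction.

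Since $\mu=1$, it follows first that $|z_0|\ge0.9$, and then that $|z_a|\ge0.81$ for every $a$. The signs $\zeta_a$ of the $z_a$ thus satisfy

$$
|\zeta_0+\zeta_a+\zeta_b+\zeta_c|\le4(0.19)+\frac1{2L}<1
$$

for every triple. The left side is an integer, so (4.1) holds.

*The gap.* The ratio between the two thresholds is

$$
\frac{L^2}{400q}\ge\frac q{6400\,\nu^2}.
$$

For (a), let $L$ be the least multiple of 10 exceeding $(6400\nu^2)^{1/\varepsilon}$. The instance has polynomial size, and the ratio exceeds $p^{1-\varepsilon}$.

For (b), fix any $\delta>0$ and take $L=10\lceil2^{\delta\nu}\rceil$. Then $\log p\ge\delta\nu$, so the ratio is at least $\delta^2p/(6400\log^2p)$. An algorithm with factor $o(p/\log^2p)$ would decide all sufficiently large instances in time $2^{O(\delta\nu)}$, with an implied constant independent of $\delta$. Since $\delta$ is arbitrary, this contradicts the hypothesis. ∎

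Under the exponential time hypothesis, Theorems 3.5 and 4.1 determine the best polynomial time factor for weighted linear ODR to within $O(\log^3p)$. These are worst case statements about the objective value. We have not optimized $C_0$ or tested the algorithm numerically, and for curved models our bound on (1.1) requires the conditions of Corollary 3.6.
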